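# A Tight Trade-off Between Depth, Width and Pseudo-Heads for High-Accuracy In-Context Butterfly Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaved Head Attention (IHA) gives each head $P$ pseudo-heads, and up to $P^2$ attention patterns, in order to improve multi-step reasoning. Its theory of multi-hop aggregation covers one layer without softmax and a graph stored in the weights. We treat softmax transformers of any depth that must compute the $k$-hop filter $\mathbf A^k\mathbf x$ from real edge weights given in the input. Fix $k$, and consider $L$ layers of attention width $D$ on a sequence padded to $T$ times its length. On the butterfly graph of degree $\Delta$, a power of two, we prove that the filter can be computed to high accuracy exactly when

$$k\le (L-1)\bigl(1+\lfloor\log_\Delta (TPD^2)\rfloor\bigr)+\lfloor\log_\Delta (PD)\rfloor,$$

up to a factor in $D$ that depends only on $k$. On one side of this threshold, an unmasked transformer with gated feed-forward blocks reaches error $\varepsilon$ with size logarithmic in $1/\varepsilon$. On the other side, size $\varepsilon^{-\Omega(1)}$ is necessary. The lower bound holds for every regular layered graph with unique paths, every mask and every key dimension. It assumes real arithmetic and feed-forward blocks of bounded depth with standard activations, and it concerns errors inverse polynomial in the model size. Thus, outside the last layer, $P$ pseudo-heads are worth a factor $\sqrt P$ in width on this task.

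## 1 Introduction

In multi-head attention (MHA), each head produces one attention pattern. Duvvuri et al. (2026) identify this as an obstacle to chaining relations and propose Interleaved Head Attention, in which each head produces up to $P^2$ patterns. Their model of a reasoning chain is the polynomial graph filter. They show that about $\sqrt k$ interleaved heads of linear attention produce $k$ powers of an adjacency matrix $\mathbf A$.

That construction writes the powers of $\mathbf A$ into the query and key weights, so the hops are composed before the input arrives. The authors point out that the graph in a language model depends on the input, and that fixing it is a proxy. This leaves open the question behind the architecture. When relations must be read from the context, how many hops can a transformer compose, and how many of them are due to its pseudo-heads?

We answer this for filters whose edge set is known and whose edge weights are inputs. A narrow transformer can take one hop per layer. Width, pseudo-heads and extra tokens each allow shortcuts, and on the butterfly we determine the best possible shortcut for every combination of the three. The governing quantity is $TPD^2$. Each time it grows by a factor of the degree, every layer but the last gains one hop.

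> **Main Contributions.** All results are for fixed $k$, real arithmetic, and feed-forward blocks of bounded depth as in Definition 2.
>
> 1. **A lower bound at every depth and width.** Below the threshold in the abstract, a transformer of size $S$ errs by more than $S^{-O(1)}$ on at least half of all inputs. This holds on every regular layered graph with unique paths, and allows weights as large as $2^S$ (Theorem 1).
> 2. **A matching construction.** On the butterfly, an unmasked transformer with constant head dimension meets the bound within a constant factor in width, for every $L$, $P$ and $T$ (Theorem 2).
> 3. **The value of interleaving.** On the unpadded butterfly with $k\ge2$, saving one of the $k+1$ layers costs width $\Theta(\Delta^{1/2})$ with MHA and $\Theta(\Delta^{1/3})$ with as many pseudo-heads as heads. A single layer costs $\Theta(\Delta^k)$ and $\Theta(\Delta^{k/2})$ respectively (Corollary 3).

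## 2 Related Work

Many lower bounds for attention concern one layer, including those for Match-3 and composition (Sanford et al., 2023; Kozachinskiy et al., 2025) and for head count (Yu et al., 2025; Rajaraman et al., 2026). For deeper models, Sanford et al. (2024) solve $k$-hop pointer chasing in $O(\log k)$ layers. They and Bechler-Speicher et al. (2026) give $\Omega(\log k)$ depth bounds for multi-hop tasks under complexity conjectures. Dooley et al. (2026) limit real-valued transformers through VC dimension, and Saha et al. (2026) bound the cost of evaluating a transformer.

The closest unconditional trade-off is due to Chen et al. (2024). For a composition task on $N$ tokens, they show that $L$ causal layers need width times precision above $N^{2^{-4L}}$. They also show that polynomial bounds for unmasked finite-precision models would imply new circuit lower bounds. Our setting is incomparable with theirs, since we use real inputs and ask for high accuracy. In this setting we can handle any mask and determine the required width up to a constant.

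Our counting argument descends from Shoup and Smolensky (1996) and Raz (2010), who bound shallow arithmetic circuits through the dimension spanned by many-fold products of their entries; see also Kumar and Volk (2019). Those bounds charge for wires, of which attention has quadratically many. We charge for the generators of an ideal instead, and vary only $L$ suitably spaced hops. These two changes make the bound tight.

We also use Taylor truncation (Strassen, 1973), counting of polynomial pieces along lines (as in Yarotsky, 2017), multiplication by finite differences (Lin et al., 2017), and a tiling of the kind used for parallel joins (Afrati and Ullman, 2010).

## 3 Background

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\log$ without a subscript has base 2. For a power series $g$, $[g]_j$ is its homogeneous part of degree $j$. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. A product of linear spaces means the span of the products of their elements.

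### 3.1 Interleaved Transformers

**Definition 1 (IHA; Duvvuri et al., 2026).** Linear maps of the state of token $u$ give $H$ queries, keys and values, with values in $\mathbb R^d$. For each $(h,a)\in[H]\times[P]$, the pseudo-query $\mathbf q_{u,h,a}$ is a learned linear combination of the $H$ queries of $u$. Pseudo-keys and pseudo-values are formed in the same way. Pseudo-head $(h,a)$ returns

$$\frac{\sum_{v,a'}\exp\langle \mathbf q_{u,h,a},\mathbf k_{v,h,a'}\rangle\,\mathbf v_{v,h,a'}}{\sum_{v,a'}\exp\langle \mathbf q_{u,h,a},\mathbf k_{v,h,a'}\rangle}.\tag{1}$$

A matrix $\mathbf R\in\mathbb R^{H\times HP}$ collapses these vectors to $H$ vectors. Their concatenation is $\mathbf o_u\in\mathbb R^D$, and $D=Hd$ is the *width*. The case $P=1$ is MHA.

The sums may be restricted by any fixed mask that leaves them nonempty. Pseudo-queries and pseudo-keys may be rotated according to position, as in RoPE.

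**Definition 2 (Transformer).** A *block* is a circuit of depth at most $q$. Its gates are affine functions, products of two numbers, the activations ReLU, GELU, SiLU, tanh and softplus, and the normalizer $\mathbf z\mapsto(1+\|\mathbf z\|_2^2)^{-1/2}$. Given scalar inputs $\xi_u$ and arbitrary positional vectors $\mathbf p_u$, an $L$-layer transformer computes

$$\mathbf z_u^0=F_0(\xi_u,\mathbf p_u),\qquad \mathbf z_u^\ell=F_\ell(\mathbf z_u^{\ell-1},\mathbf o_u^\ell),$$

where the $F_\ell$ are blocks and $\mathbf o^\ell$ is IHA applied to $\mathbf z^{\ell-1}$. Its output $f_u$ is the first coordinate of $\mathbf z_u^L$. With *padding factor* $T$, the $N$ input tokens are joined by $(T-1)N$ blank tokens with $\xi_u=0$.

The *size* $S$ is the maximum of $TN$, $H$, $P$, all dimensions, the number of gates in each block, and the logarithm of the largest absolute weight or positional entry.

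Blocks cover output projections, residual connections, gated feed-forward layers, and LayerNorm or RMSNorm with a positive stabilizer. The key and state dimensions are limited by $S$ and may greatly exceed $D$.

### 3.2 In-Context Filters

**Definition 3 (In-context filter).** For $\Delta\ge2$, a *$(\Delta,k)$-graph* has levels $V_0,\dots,V_k$ of $n$ nodes each. Its *hop $p$* is a $\Delta$-regular bipartite graph directed from $V_{p-1}$ to $V_p$. Any two nodes are joined by at most one directed path. Nodes of $V_0$ are *sources* and nodes of $V_k$ are *sinks*.

There is one token for each node $v$, holding a feature $x_v$, and one for each edge $e$, holding a weight $A_e$. Together these form the input $\boldsymbol\xi\in[0,1]^N$. Each sink $j$ must output

$$y_j=(\mathbf A^k\mathbf x)_j=\sum_{\text{paths }i\to j,\ i\in V_0}x_i\prod_{e\in\text{path}}A_e .$$

The *error* on an input is $\max_j|f_j-y_j|$. We write $E=n\Delta$ for the number of edges in a hop, so $N\le 2kE$.

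The *butterfly* is the $(\Delta,k)$-graph in which each level consists of the words of length $k$ over $\Delta$ letters, and hop $p$ joins words that agree outside position $p$.

**Intuition.** To cover $s$ hops at once, a layer must account for $n\Delta^s$ paths using about $Tn\Delta$ tokens. A token can gather $PD$ incoming paths with its pseudo-heads and extend their sum along $D$ outgoing paths. This suggests that $s$ hops are possible when $TPD^2\ge\Delta^{s-1}$. The difficulty is to show that dense mixing, cancellation and precomputation in earlier layers cannot do better.

## 4 The Trade-off

For positive integers $L,P,T$ and for $D\ge1$, put

$$K(D)=(L-1)\bigl(1+\lfloor\log_\Delta (TPD^2)\rfloor\bigr)+\lfloor\log_\Delta (PD)\rfloor .$$

We show that $K$ is (i) an upper limit on the number of hops and (ii) attained on the butterfly. We then (iii) compare IHA with MHA. Throughout, $C_k$ is a sufficiently large constant depending only on $k$.

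### 4.1 A Limit on the Number of Hops

> **Theorem 1 (Lower Bound).** Suppose $k>K(C_kD)$. On any $(\Delta,k)$-graph, every transformer with $L$ layers, width $D$, $P$ pseudo-heads, padding factor $T$, block depth $q$ and size $S$ has error greater than $S^{-C}$ on at least half of $[0,1]^N$ by volume. The constant $C$ depends only on $k$ and $q$.

**Proof sketch.** Choose $s$ with $\Delta^s$ somewhat larger than $TPD^2$. Mark $L$ hops, spaced $s$ apart, and expand $\partial f_j/\partial x_i$ as a Taylor series in the weights of the marked edges. For the true filter, the part of degree $L$ is a multiple of the product of the marked variables on the path from $i$ to $j$.

*Why the transformer has few products.* A token keeps $O(D)$ numbers, and its pseudo-heads compute $O(PD)$ more. Numbers from different pseudo-heads meet only after the linear collapse. So $O(PD^2)$ polynomial relations per token make all of its local computations affine. Modulo these relations, each layer raises the degree of the derivative by at most one. The part of degree $L$ therefore lies in the ideal generated by the relations and by $O(PD)$ linear forms belonging to the sink.

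*Why the filter needs more.* Multiplying many path monomials together gives more linearly independent polynomials than the corresponding power of such an ideal contains.

*From derivatives to values.* Along an axis-parallel line, the transformer is exponentially close to a piecewise polynomial of polynomial complexity. Small error on half of the cube then forces accurate derivatives at some point. The full proof is in Appendix A.

### 4.2 Attaining the Limit using IHA

> **Theorem 2 (Matching Construction).** Let $\Delta$ be a power of two and suppose $k\le K(D)$. For every $\varepsilon\in(0,1)$ there is an unmasked transformer with $L$ layers, width at most $C_kD$, $P$ pseudo-heads and padding factor $T$ that computes the butterfly filter with error at most $\varepsilon$ on every input. Its keys and values have dimension $4(k+1)$, and its states have dimension $O_k(D)$. Its blocks have depth $O(k)$ and consist of $O_k(D)$ affine and product gates. Its weights and positional entries have magnitude at most $(TN/\varepsilon)^{O_k(1)}$.

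**Proof sketch.** Each layer handles a run of consecutive hops. The paths across the run are divided into tiles, one per token. A tile joins about $PD$ incoming paths to about $D$ outgoing paths at a common node.

A token cannot store the weights of all its incoming paths, so their products are formed inside the softmax. One pseudo-query attends to the start of a path and to the edges on it, with the edge weights entering as small logits. A finite difference of the normalizer extracts their product, and the collapse adds up $P$ such paths. The block then extends the total along the outgoing paths. The full proof is in Appendix B.

### 4.3 Comparing IHA with MHA

Fix the graph and $L,P,T$. Call a width *sufficient* if, as $\varepsilon\to0$, transformers of that width and bounded block depth reach error $\varepsilon$ on all inputs with size $\varepsilon^{-o(1)}$.

> **Corollary 3 (Optimal Width).** On the butterfly with $\Delta$ a power of two, the least sufficient width is $\Theta_k(\min\{D\ge1:K(D)\ge k\})$. For $T=1$ and $k\ge2$, the least sufficient widths include:
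>
> | Layers | MHA | IHA with $P=H$ |
> |---|---|---|
> | $L\ge k+1$ | $\Theta_k(1)$ | $\Theta_k(1)$ |
> | $k/2+1\le L\le k$ | $\Theta_k(\Delta^{1/2})$ | $\Theta_k(\Delta^{1/3})$ |
> | $L=1$ | $\Theta_k(\Delta^{k})$ | $\Theta_k(\Delta^{k/2})$ |

**Proof.** By Theorem 1, a sufficient width $D$ has $K(C_kD)\ge k$. Theorem 2 gives the converse, with size $O_k(TN+P+D+\log(1/\varepsilon))$.

In the three rows, the condition $K(D)\ge k$ is respectively automatic, equivalent to $PD^2\ge\Delta$, and equivalent to $PD\ge\Delta^k$. For the last column, the lower bounds use $P=H\le D$. For the upper bounds, apply Theorem 2 with $P=D$. Its construction has at least $D$ heads, and surplus pseudo-heads do not affect it. ∎

The term of $K$ that grows with depth depends only on $TPD^2$. In that term, $P$ pseudo-heads can be exchanged for $P$-fold padding or for a factor $\sqrt P$ in width. The last layer is different: it has no outgoing paths, and there pseudo-heads and width are worth the same.

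## 5 Conclusion

We determined, up to a factor depending on $k$, the width that a softmax transformer needs for the in-context butterfly filter at every depth, pseudo-head count and padding factor. Interleaving does help to compose relations read from the input. On this task its contribution is a factor $P$ in the budget $TPD^2$, although it creates $P^2$ attention patterns per head.

**Limitations.** The lower bound concerns real arithmetic and error $S^{-C}$. It says nothing about constant error, Boolean inputs, or models that exploit rounding. The constant $C_k$ is exponential in $k$. Tightness is shown only for the butterfly, using unmasked attention and product gates. We do not study whether training finds the construction.

## References

- F. Afrati and J. Ullman. Optimizing joins in a map-reduce environment. EDBT, 2010.
- M. Bechler-Speicher, G. Yehudai, G. Harari, C. Sanford, A. Globerson and J. Bruna. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
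- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- S. S. Duvvuri, C. Ekbote, R. Bansal, R. Tiwari, D. Khatri, D. Brandfonbrener, P. Liang, I. Dhillon and M. Zaheer. Interleaved head attention. arXiv:2602.21371, 2026.
- A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.
- M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182, 2019.
- H. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? J. Stat. Phys. 168, 2017.
- R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- R. Raz. Elusive functions and lower bounds for arithmetic circuits. Theory of Computing 6, 2010.
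- B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. Computational Complexity 6, 1996.
- V. Strassen. Vermeidung von Divisionen. J. Reine Angew. Math. 264, 1973.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.
- P. Yu, H. Jiang, Z. Bao, R. Yu and Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.

---

# Appendix

## A Proof of the Lower Bound

Call a transformer *smooth* if it has no ReLU gates. We treat smooth transformers first and handle ReLU in Section A.4.

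### A.1 A Transformer Has Few Generators

Fix a point $\boldsymbol\xi^*$ and a set of marked edges. Put $A_e=A_e^*+\delta_e$ on marked edges, and freeze every other input at $\boldsymbol\xi^*$. We identify a smooth function of the input with its Taylor series in $\boldsymbol\delta$. Derivatives in $x_i$ are taken before freezing.

> **Lemma 4.** For a smooth $L$-layer transformer there are a set $\mathcal G$ of at most $27L^3PD^2\cdot TN$ homogeneous polynomials of degree at least two and, for each token $u$, a space $U_u$ of linear forms of dimension at most $5LPD$, with the following property. For every source $i$ and sink $j$, the polynomial $[\partial f_j/\partial x_i]_L$ lies in the ideal generated by $\mathcal G$ and $U_j$.

*Proof.* **Normal form.** The *history* of token $u$ is $\mathbf h_u^\ell=(\xi_u,\mathbf o_u^1,\dots,\mathbf o_u^\ell)$. The state $\mathbf z_u^\ell$ is a smooth function of it. For a pseudo-head $\gamma\in[H]\times[P]$, let $\mathbf m^\ell_{u,\gamma}\in\mathbb R^{d+1}$ list the numerator and denominator of (1). Then

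$$\mathbf m_{u,\gamma}^\ell=\sum_v G^\ell_{u,v,\gamma}(\mathbf h_u^{\ell-1},\mathbf h_v^{\ell-1}),\qquad \mathbf o_u^\ell=\sum_\gamma\Phi^\ell_\gamma(\mathbf m^\ell_{u,\gamma}).$$

The maps $G$ are smooth and absorb the projections, mixing, masks and positions. The maps $\Phi$ divide and collapse, and are smooth because denominators are positive.

Write $\partial=\partial/\partial x_i$, and let $\nabla_1,\nabla_2$ denote Jacobians in the two arguments of $G$. The chain rule gives

$$\partial\mathbf o_u^\ell=\mathbf J_u^\ell\,\partial\mathbf h_u^{\ell-1}+\sum_{\gamma,v}\nabla\Phi^\ell_\gamma(\mathbf m^\ell_{u,\gamma})\;\nabla_2G^\ell_{u,v,\gamma}(\mathbf h_u^{\ell-1},\mathbf h_v^{\ell-1})\;\partial\mathbf h_v^{\ell-1},\tag{2}$$

where $\mathbf J_u^\ell=\sum_{\gamma,v}\nabla\Phi_\gamma^\ell\,\nabla_1G^\ell_{u,v,\gamma}$. This matrix has $D$ rows and at most $2LD$ columns, and does not depend on $i$.

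**Generators.** The *local coordinates* of $u$ are the entries of $\mathbf h_u^L$, of all the vectors $\mathbf m_{u,\gamma}^\ell$, and of the single column $\mathbf J_u^1$. There are at most $2LD+2LPD+D\le5LPD$ of them. Let $U_u$ be the span of their linear parts. Let $W_u\subseteq U_u$ be the span of the linear parts of the entries of $\mathbf h_u^L$. For every token $u$, put in $\mathcal G$:

- (a) $[g]_2,\dots,[g]_L$, for each local coordinate $g$ and each entry $g$ of $\mathbf J_u^1,\dots,\mathbf J_u^L$;
- (b) $[g]_1[g']_1$, whenever $g$ is a local coordinate and $g'$ is an entry of $\mathbf h_u^L$, or $g$ and $g'$ are entries of the same vector $\mathbf m_{u,\gamma}^\ell$.

Per token, (a) contributes at most $L(5LPD+2L^2D^2)\le7L^3PD^2$ polynomials. Type (b) contributes at most $5LPD(2LD+d+1)\le20L^2PD^2$.

Let $Q$ be the graded quotient of $\mathbb R[\boldsymbol\delta]$ by $\mathcal G$ and all monomials of degree $L+1$. Let $Q_{\le m}$ be its part of degree at most $m$. In $Q$ we have $W_uU_u=0$, and every function listed in (a) equals its constant part plus its linear part. Taylor expansion of a composition now shows that, in $Q$:

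- a smooth function of $\mathbf h_u^\ell$ lies in $\mathbb R+W_u$;
- a smooth function of $(\mathbf h_u^\ell,\mathbf h_v^\ell)$ lies in $(\mathbb R+W_u)(\mathbb R+W_v)$;
- a smooth function of one vector $\mathbf m_{u,\gamma}^\ell$ lies in $\mathbb R+U_u$.

We also have $(\mathbb R+W_u)(\mathbb R+U_u)=\mathbb R+U_u$.

**One degree per layer.** We claim that for $1\le\ell\le L$, all entries of $\partial\mathbf h_u^\ell$ lie in $(\mathbb R+U_u)Q_{\le\ell-1}$.

For $\ell=1$, $\partial\mathbf h_v^0$ is $1$ if $v=i$ and $0$ otherwise. The first term of (2) lies in $\mathbb R+U_u$ because $\mathbf J_u^1$ consists of local coordinates. In the sum only $v=i$ survives. Since $\mathbf h_i^0=x_i$ is frozen, these terms lie in $(\mathbb R+U_u)(\mathbb R+W_u)=\mathbb R+U_u$.

For $\ell\ge2$, the first term of (2) has the required form because the entries of $\mathbf J_u^\ell$ lie in $Q_{\le1}$. Each term of the sum lies in

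$$(\mathbb R+U_u)\,(\mathbb R+W_u)(\mathbb R+W_v)\,(\mathbb R+U_v)\,Q_{\le\ell-2}=(\mathbb R+U_u)(\mathbb R+U_v)\,Q_{\le\ell-2}.$$

This is contained in $(\mathbb R+U_u)Q_{\le\ell-1}$, which proves the claim.

Finally, $f_j$ is a smooth function of $\mathbf h_j^L$. Hence $\partial f_j$ lies in $(\mathbb R+W_j)(\mathbb R+U_j)Q_{\le L-1}=Q_{\le L-1}+U_jQ_{\le L-1}$, and its part of degree $L$ lies in $U_jQ$. The monomials of degree $L+1$ play no role in degree $L$, so the lemma follows. ∎

### A.2 The Filter Needs Many Generators

Fix a $(\Delta,k)$-graph and integers $s,r\ge1$ with $k=(L-1)s+r$. Put $\mu=\Delta^s$. Mark the edges of the $L$ hops

$$1,\quad 1+s,\quad\dots,\quad 1+(L-1)s .$$

A *chain* $\pi=(e_1,\dots,e_L)$ consists of one edge from each marked hop, all on a common directed path. Its monomial is $\delta^\pi=\delta_{e_1}\cdots\delta_{e_L}$.

By regularity and uniqueness of paths, a marked edge precedes exactly $\mu$ edges of the next marked hop, and follows exactly $\mu$ edges of the previous one. So there are $E\mu^{L-1}$ chains, and each edge of a uniformly random chain is uniform in its hop.

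An edge of the last marked hop reaches $\Delta^{r-1}$ sinks. If we draw $\lceil n/\Delta^{r-1}\rceil$ independent uniform sinks, it reaches one of them with probability at least $1-1/e$. We can therefore fix a set $B$ of at most $2E/\Delta^r$ sinks that is reached by at least half of these edges. Call a chain *good* if $e_L$ reaches $B$. At least half of all chains are good.

> **Lemma 5.** Let $\eta=e^{-5L-5}$ and suppose $\eta\mu\ge2$. Let $\mathcal I$ be an ideal generated by at most $\eta E$ linear forms and at most $\eta E\mu$ homogeneous polynomials of degree at least two. Then for some good chain $\pi$, no homogeneous $\varphi\in\mathcal I$ of degree $L$ satisfies $\|\varphi-\delta^\pi\|_1\le1/(2E)$.

*Proof.* Suppose that every good chain $\pi$ has such a polynomial $\varphi_\pi$. We use the following fact. Polynomials at $\|\cdot\|_1$-distance less than one from distinct monomials are linearly independent, since their coefficients on those monomials form a strictly diagonally dominant matrix.

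If $L=1$, this gives at least $E/2$ independent linear forms in $\mathcal I$, a contradiction. So let $L\ge2$. Then $\mu\le\Delta^k\le E$. Put $t=\lceil E/\mu\rceil$, so that $E\le t\mu\le2E$ and $t\le E$. Let $\mathcal V$ be the span of all products of $t$ of the polynomials $\varphi_\pi$.

**Lower bound on $\dim\mathcal V$.** Draw $t$ independent uniform good chains. Let $X$ count the triples $(\ell,\alpha,\beta)\in[L-1]\times[t]\times[t]$ such that edge $\ell$ of chain $\alpha$ precedes edge $\ell+1$ of chain $\beta$. For $\alpha\ne\beta$ this event has probability at most $2\mu/E$, because conditioning on goodness at most doubles a probability. Thus

$$\mathbb EX\le(L-1)\bigl(t+2t(t-1)\mu/E\bigr)\le3(L-1)t .$$

At least half of the $t$-tuples therefore have $X\le6(L-1)t$.

The product of the monomials of a tuple determines a multiset of $t$ edges in each marked hop, and hence determines $X$. Every tuple with this product arises from an ordering of the first multiset together with perfect matchings, respecting precedence, between consecutive multisets. The number of choices of matchings is at most the product of the $(L-1)t$ forward degrees, whose sum is $X$. By the AM–GM inequality, this product is at most $6^{(L-1)t}$ when $X\le6(L-1)t$. So the number of distinct product monomials is at least

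$$\frac{\frac12\,(E\mu^{L-1}/2)^t}{t!\,6^{(L-1)t}}\ \ge\ \frac{\frac12\,(\mu^L/4)^t}{6^{(L-1)t}}\ \ge\ (\mu/8)^{Lt}.$$

The norm $\|\cdot\|_1$ is submultiplicative, so every tuple satisfies

$$\Bigl\|\prod_\alpha\varphi_{\pi_\alpha}-\prod_\alpha\delta^{\pi_\alpha}\Bigr\|_1\le\Bigl(1+\frac1{2E}\Bigr)^t-1<1 .$$

Choosing one tuple for each product monomial gives $\dim\mathcal V\ge(\mu/8)^{Lt}$.

**Upper bound on $\dim\mathcal V$.** Each $\varphi_\pi$ is a linear combination of products of a generator and a monomial, of total degree $L$. So $\mathcal V$ lies in the span of the products of

- $t_1$ linear generators,
- $t_2=t-t_1$ generators of higher degree, and
- a monomial of degree at most $Lt-t_1-2t_2$.

For $0<z\le1/2$, the number of multisets of size at most $m$ from at most $M$ objects is at most $z^{-m}(1-z)^{-M}\le z^{-m}e^{2zM}$. The three factors are drawn from at most $\eta t\mu$ generators, $\eta t\mu^2$ generators and $Lt\mu$ variables. Take $z=1/(\eta\mu)$, $1/(\eta\mu^2)$ and $1/\mu$ respectively. Then

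$$\dim\mathcal V\le\sum_{t_1=0}^t(\eta\mu)^{t_1}(\eta\mu^2)^{t_2}\mu^{Lt-t_1-2t_2}e^{(2L+4)t}\le\bigl(2\eta e^{2L+4}\bigr)^t\mu^{Lt}.$$

Since $2\eta e^{2L+4}=2e^{-3L-1}<8^{-L}$, the two bounds contradict each other. ∎

### A.3 Accurate Values Give Accurate Derivatives

In this section and the next, implied constants depend only on $k$ and $q$. Put $\tau=(4N)^{-2k-1}$.

> **Lemma 6.** There is $C=C(k,q)$ with the following property. Suppose a smooth transformer with $L\le k$ layers and size $S$ has error at most $S^{-C}$ on more than half of $[0,1]^N$. Then there is a point $\boldsymbol\xi^*\in[1/(4N),1]^N$ at which all partial derivatives of order $L+1$ of all the functions $f_j-y_j$ have magnitude at most $\tau$.

*Proof.* View the transformer as a circuit of depth $O(1)$ with $S^{O(1)}$ gates. These are the gates of Definition 2 together with coordinates of softmax.

**Step 1: bounded derivatives.** On arguments of magnitude $2^{O(S)}$, each gate and its partial derivatives up to order $k+2$ are bounded by $2^{O(S)}$. By induction on depth and the chain rule, the same holds for every gate as a function of $\boldsymbol\xi\in[0,2]^N$.

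**Step 2: few pieces along lines.** We claim that for every $\lambda\ge S$ and every axis-parallel segment in $[0,2]^N$, each gate is within $2^{-\lambda}$ of a piecewise polynomial with $\lambda^{O(1)}$ pieces and degree $\lambda^{O(1)}$.

The following scalar functions have $2^{-\lambda}$-approximations with $O(\lambda)$ pieces of degree $O(\lambda)$.

- The four smooth activations, and $\exp$ on $(-\infty,0]$. Outside an interval of length $O(\lambda)$, use their affine asymptotes. Inside it, use Taylor polynomials on intervals of small constant length. These converge geometrically, since each function is analytic and grows at most linearly in a complex neighborhood of fixed width around its domain.
- The functions $1/z$ and $z^{-1/2}$ on $[1/2,2^\lambda]$. Use Taylor polynomials at the midpoints of dyadic intervals.

Now induct on depth. A gate is $2^{O(S)}$-Lipschitz on the relevant range, so it suffices to approximate its arguments within $2^{-C'\lambda}$ for a large constant $C'$. Take the common refinement of their partitions. Affine and product gates preserve polynomials. For an activation, cut wherever the argument crosses a breakpoint of the scalar approximation, and compose. Treat the normalizer in the same way after forming $1+\|\mathbf z\|_2^2$.

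For softmax, first cut wherever two arguments cross, so that one argument is largest on each piece. Subtract it from all arguments. The exponentials then have nonpositive arguments and their sum lies in $[1,S^{O(1)}]$, so the scalar approximations apply. Each of these operations keeps the number of pieces and the degree at $\lambda^{O(1)}$, which proves the claim.

**Step 3: the same holds for derivatives.** By Step 1, a partial derivative of $f_j$ of order at most $k+1$ is within $2^{-\lambda-1}$, on $[0,1]^N$, of the corresponding forward difference quotient with step $2^{-C'\lambda}$. This quotient combines $O(1)$ translates of $f_j$ with coefficients of magnitude $2^{O(\lambda)}$. Apply Step 2 to the translates, with a constant multiple of $\lambda$ in place of $\lambda$.

The function $y_j$ and its derivatives are affine along axis-parallel lines. So the claim of Step 2 holds on $[0,1]^N$ for every derivative of $f_j-y_j$ of order at most $k+1$.

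**Step 4: a small function rarely has a large derivative.** Let $g$ be a derivative of $f_j-y_j$ of order at most $L$, and let $g'$ be its derivative in one coordinate. Let $\theta>0$ and $\theta'\ge3\cdot2^{-\lambda}$. On a line in that coordinate direction, let $\phi$ approximate $g'$ as in Step 3.

The set $\{|\phi|>2\theta'/3\}$ contains $\{|g'|>\theta'\}$ and is a union of at most $M=\lambda^{O(1)}$ intervals. On each of them $|g'|>\theta'/3$. So $g$ is monotone there, and $|g|\le\theta$ holds on a part of length at most $6\theta/\theta'$. By Fubini's theorem,

$$\operatorname{vol}\{|g|\le\theta,\ |g'|>\theta'\}\le6M\theta/\theta'.\tag{3}$$

Put $\rho=1/(24M(L+1)N^{L+2})$ and $\theta_m=\tau\rho^{L+1-m}$ for $0\le m\le L+1$. Then $\theta_0\ge(N\lambda)^{-O(1)}$. Taking $\lambda$ to be a large constant multiple of $S$ gives both $\theta_0\ge3\cdot2^{-\lambda}$ and $\theta_0\ge S^{-C}$ for some constant $C$.

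Apply (3) with $(\theta,\theta')=(\theta_m,\theta_{m+1})$ to every sink, every derivative of order $m\le L$, and every direction. There are at most $(L+1)N^{L+2}$ exceptional sets, and their total volume is at most $1/4$. The points with some coordinate below $1/(4N)$ also have volume at most $1/4$. Hence some point with error at most $\theta_0$ avoids all these sets. At that point, by induction on $m$, all derivatives of order $m$ are at most $\theta_m$ in magnitude. Finally, $\theta_{L+1}=\tau$. ∎

### A.4 Proof of Theorem 1

Let $c=e^{-5k-5}/(54k^4)$ and take $C_k\ge1/c$. Put

$$s=1+\lfloor\log_\Delta(TPC_k^2D^2)\rfloor,\qquad r=k-(L-1)s .$$

The hypothesis $k>K(C_kD)$ says that $r\ge1+\lfloor\log_\Delta(PC_kD)\rfloor$. Therefore $r\ge1$, $L\le k$, and

$$TPD^2\le c\Delta^s,\qquad PD\le c\Delta^r .$$

Mark hops and choose $B$ as in Section A.2.

**Smooth transformers.** Suppose the conclusion fails, and take $\boldsymbol\xi^*$ from Lemma 6. Apply Lemma 4 at this point. Let $\mathcal I$ be generated by $\mathcal G$ and by bases of the spaces $U_j$ for $j\in B$. The numbers of linear and higher-degree generators are at most

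$$\frac{2E}{\Delta^r}\cdot5LPD\le10LcE\le\eta E\qquad\text{and}\qquad27L^3PD^2\cdot2kTE\le54k^4c\,E\mu\le\eta E\mu .$$

Also $\eta\mu\ge54c\mu\ge54$.

A good chain $\pi$ lies on a path from a source $i$ to a sink $j\in B$. This is the only path from $i$ to $j$, so $[\partial y_j/\partial x_i]_L=c_\pi\delta^\pi$. Here $c_\pi\ge(4N)^{-k}$ is the product of the unmarked weights on the path. By Lemma 4, the polynomial $\varphi_\pi=c_\pi^{-1}[\partial f_j/\partial x_i]_L$ belongs to $\mathcal I$. There are at most $N^L$ monomials of degree $L$, so Lemma 6 gives

$$\|\varphi_\pi-\delta^\pi\|_1\le(4N)^kN^L\tau\le\frac1{2E}.$$

This holds for every good chain, contradicting Lemma 5.

**ReLU gates.** Replace each $\mathrm{ReLU}(z)$ by $2^{-\kappa S}\,\mathrm{softplus}(2^{\kappa S}z)$, where $\kappa\ge3$ is a constant. The replacement is 1-Lipschitz and within $2^{-\kappa S}$ of ReLU. So the outputs change by at most $2^{O(S)-\kappa S}$, with an implied constant independent of $\kappa$.

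The new transformer is smooth, with block depth at most $3q$ and size at most $\kappa S$. It therefore errs by more than $(\kappa S)^{-C(k,3q)}$ on at least half of the cube. For large $\kappa$, the change in the outputs is less than half of this amount. Enlarging $C$ completes the proof. ∎

## B Proof of the Matching Construction

Put $s=1+\lfloor\log_\Delta(TPD^2)\rfloor$ and $r=\lfloor\log_\Delta(PD)\rfloor$. Choose powers of two $H_0\in[2D,4D)$ and $P_0\in(P/2,P]$. Then

$$TP_0H_0^2\ge\Delta^{s-1},\qquad P_0H_0\ge\Delta^r .\tag{4}$$

Write $\Delta=2^b$, and view a node as a string of $k$ letters of $b$ bits each. For $w\in V_p$ let $y_w=(\mathbf A^p\mathbf x)_w$. Let $A(w\to v)$ be the product of the weights on the path from $w$ to $v$.

Since $k\le(L-1)s+r$, we can divide the hops into at most $L-1$ stages with lengths in $[s]$, followed by a final stage of length between $0$ and $r$. Each stage takes one layer. Unused layers leave the state unchanged.

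**Tiles.** Consider a stage from level $p$ to level $p+\sigma$, and put $a=\min\{\sigma,\lceil\log(P_0H_0)/b\rceil\}$. A path across the stage has the form $w\to v\to w'$ with $v\in V_{p+a}$. Given $v$, the start $w$ is free in letters $p+1,\dots,p+a$, and the end $w'$ is free in letters $p+a+1,\dots,p+\sigma$.

Choose a set $I$ of bit positions in the first group of letters and a set $O$ in the second, with

$$|I|=\min\{\log(P_0H_0),\,ab\},\qquad|O|=\min\{\log H_0,\,(\sigma-a)b\}.$$

A *tile* is obtained by fixing $v$, the bits of $w$ outside $I$, and the bits of $w'$ outside $O$. It has a set $\mathrm{In}$ of $2^{|I|}$ starts and a set $\mathrm{Out}$ of $2^{|O|}$ ends. The tiles partition the paths. Their number is $n\Delta^\sigma2^{-|I|-|O|}$, which is at most $TE$ in each of the following cases.

- If $|I|<\log(P_0H_0)$, then $a=\sigma$ and the number is $n$.
- If $|I|=\log(P_0H_0)$ and $|O|=(\sigma-a)b$, the number is $n2^{ab-|I|}\le n\Delta$.
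- Otherwise the number is $n\Delta^\sigma/(P_0H_0^2)\le Tn\Delta$, by (4).

In a non-final stage, assign the tiles to distinct tokens, called *workers*, chosen among the blank tokens and the edge tokens of hop $p+\sigma$. There are at least $TE$ such tokens. In the final stage, (4) gives $a=\sigma$ and $|I|=\sigma b$. There is then one tile per sink, and the sink is its worker.

For each $w'\in\mathrm{Out}$, a worker will compute

$$A(v\to w')\sum_{w\in\mathrm{In}}A(w\to v)\,y_w .\tag{5}$$

Summing (5) over the tiles with $w'\in\mathrm{Out}$ gives $y_{w'}$. The number of these tiles is $\Delta^\sigma2^{-|I|}$, the same for every $w'$. In the final stage, (5) is the required output.

We may thus assume inductively that each $y_w$ with $w\in V_p$ is a sum of numbers held by exactly $\nu$ workers of the previous stage, where $1\le\nu\le N$ is known. At the start, the source tokens play this role, with $\nu=1$ and $O=\emptyset$.

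**Slots.** Split $I=I_1\sqcup I_2$ with $|I_1|\le\log H_0$ and $|I_2|\le\log P_0$. Let $O^-$ be the set $O$ of the previous stage, which is disjoint from $I$. Each token has $H_0$ slots. A previous worker keeps its number for $w$ in slot

$$\chi(w)=w|_{O^-}\oplus w|_{I_1}\in\{0,1\}^{\log H_0},$$

where both strings are padded with zeros.

On a previous set $\mathrm{Out}$, the bits $w|_{I_1}$ are fixed, so different nodes occupy different slots. On a current set $\mathrm{In}$, the bits $w|_{O^-}$ are fixed. So the nodes of $\mathrm{In}$ with a given slot $m$, if there are any, form a subcube $\{w(m,\gamma):\gamma\in\{0,1\}^{I_2}\}$.

**Addresses.** The address of a node is the integer written by its bits. The address of an edge is the integer written by its tail followed by its head. Fix a tile and a slot $m$. Consider the node $w(m,\gamma)$, with index $j=0$, and the edges $e_1,\dots,e_a$ on its path to $v$, with indices $j=1,\dots,a$. Each bit of their addresses is either independent of $\gamma$ or a specified bit of $\gamma$. So the $j$-th address has the form

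$$\beta_j+\omega_j(\gamma),$$

where $\beta_j$ depends on the tile and on $m$, while the function $\omega_j$ depends on neither.

The positional vectors store all addresses, the numbers $\beta_j$, their squares, and flags marking roles and occupied slots. This takes $O_k(H_0)$ coordinates over all stages. The block $F_0$ forms the products of role flags with inputs.

**Keys and values.** There is one head for each slot $m$ and each subset $J\subseteq[a]$. Its key has $a+1$ groups of four coordinates, indexed by $j=0,\dots,a$. A token of *role* $j$ writes $(\iota^2,\iota,1,A)$ in group $j$ and zero elsewhere.

- An edge token of hop $p+j$, for $1\le j\le a$, has role $j$. Here $\iota$ is its address and $A$ is its weight. Its value is zero.
- Every other token has role $0$ and $A=0$. If it is a previous worker with a node in slot $m$, then $\iota$ is the address of that node and its value is the content of the slot. Otherwise $\iota=-1$ and its value is zero.

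Previous workers always fall under the second case. All $P$ pseudo-keys and pseudo-values of the head are copies of its own key and value, so the common factor $P$ cancels in (1).

**Pseudo-queries.** Pseudo-query $\gamma\in\{0,1\}^{I_2}$ of head $(m,J)$ gives a token of role $j$ the score

$$-\Lambda\bigl(\iota-\beta_j-\omega_j(\gamma)\bigr)^2+\zeta\,\mathbf 1[j\in J]\,A ,\tag{6}$$

where $\Lambda$ is large and $0<\zeta<1$ is small.

To realize (6), note that $(\iota-\beta_j)^2$, $\iota-\beta_j$, $1$ and $A$ are linear functionals of group $j$ of the key. Their coefficients are available in the worker's positional vector. For each $m$, supply these $4(a+1)$ functionals as the queries of auxiliary heads. The score (6) is a linear combination of them with coefficients that depend on $\gamma$ and $J$ but not on the token. This is the mixing allowed by Definition 1. Unused pseudo-queries get collapse weight zero.

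**Multiplying inside the softmax.** Addresses are integers, so a token with the wrong address has score at most $1-\Lambda$. Let $w=w(m,\gamma)$, and let $e_1,\dots,e_a$ be its path to $v$. Up to an error of $(TN)^{O(1)}e^{-\Lambda}$, the pseudo-head returns

$$y_w\,\psi\bigl(\zeta\mathbf 1[1\in J]A_{e_1},\dots,\zeta\mathbf 1[a\in J]A_{e_a}\bigr),\qquad\psi(\mathbf t)=\frac1{\nu+\sum_{j=1}^ae^{t_j}} .$$

The sum of these values of $\psi$ over $J$, with signs $(-1)^{a-|J|}$, is the integral of $\partial_1\cdots\partial_a\psi$ over the box $\prod_j[0,\zeta A_{e_j}]$. It therefore equals

$$\zeta^aA(w\to v)\bigl(c_0+O_k(\zeta)\bigr),\qquad c_0=\frac{(-1)^a\,a!}{(\nu+a)^{a+1}}\ne0 .$$

The collapse $\mathbf R$ sums over $\gamma$ within each head. The block takes the signed sum over $J$ and divides by $c_0\zeta^a$. Using the flags, it then sums over the slots $m$ that occur in $\mathrm{In}$. This gives the sum in (5) with error at most

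$$(TN)^{O_k(1)}\bigl(\zeta+\zeta^{-k}e^{-\Lambda}\bigr).$$

**Outgoing paths.** In the same layer, at most $kH_0$ further heads fetch the edge weights on the paths $v\to w'$. There is one such head for each output slot and hop. It uses the edge weight as value and the score $-\Lambda(\text{token index}-\text{target index})^2$. The block multiplies the fetched weights by the sum just computed, and writes (5) in the slot required by the next stage.

**Error and size.** Attention scores never depend on slot contents. The estimates above therefore also hold with approximate contents in place of exact ones, and an inherited error grows by a factor of at most $N^{O(1)}$ per stage. Choose $\zeta=\varepsilon(TN)^{-C'}$ and $\Lambda=C''\log(TN/\varepsilon)$, with $C'$ and then $C''$ large in terms of $k$. The total error is then at most $\varepsilon$, and all weights and positional entries have magnitude at most $(TN/\varepsilon)^{O_k(1)}$.

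Each layer has between $H_0$ and $(2^k+4(k+1)+k)H_0$ heads, whose keys and values fit in dimension $4(k+1)$. The width, the state dimension and the number of gates per block are $O_k(D)$. The blocks have depth $O(k)$ and use only affine and product gates. When $P=1$, the mixing and the collapse can be absorbed into the linear projections, so the construction is ordinary MHA. This proves Theorem 2. ∎
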